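# Monge Gaps: Sharp Detection Thresholds, Generalization, and Diffusion Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical Monge gap of a map $T$ compares the cost of pairing each sample point with its image to the cost of the best matching between the same two point clouds. It is used to regularize learned transport maps and to test whether generative models perform optimal transport. The gap can be exactly zero for maps that are provably not optimal, and the sample size needed to make it positive has not been known. We determine this sample size, with its leading constant, for smooth strongly monotone maps in every dimension $d\ge2$. It is $\Lambda(T)^{-d}$, where $\Lambda(T)$ is the largest circulation of $T$ per unit length in an explicit density-weighted Riemannian metric. The result holds simultaneously for all maps in a smoothness class, so it applies to maps fitted to the sample and gives a generalization bound with a sharp constant. We also prove a finite-sample bound with explicit dependence on the dimension. Finally, we show that for smooth $\varepsilon$-perturbations of a Gaussian, under a nondegeneracy condition, the diffusion encoder looks exactly optimal until the sample size reaches an identified multiple of $\varepsilon^{-2d}$.

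## 1 Introduction

Many learning problems ask for a map that carries one distribution to another, and optimal transport selects a canonical one. For the squared Euclidean cost, the optimal maps are the gradients of convex functions (Brenier, 1991). A learned map is seldom of this form by construction, so its optimality is checked on samples. One draws $X_1,\dots,X_n$ and asks whether an assignment solver can improve on the pairing $X_i\mapsto T(X_i)$. Uscidda and Cuturi (2023) call the improvement the *Monge gap*, use it as a regularizer, and prove that it converges to its population value. Minibatch assignment problems are also used to select couplings in flow matching (Pooladian et al., 2023).

This test has produced a puzzle for diffusion models. The probability flow of Song et al. (2021) defines an encoder from data to Gaussian noise, a construction that goes back to Kim and Milman (2012). Khrulkov et al. (2023) found relative gaps of order $10^{-15}$ for this encoder in dimensions 2, 3 and 7. However, Lavenant and Santambrogio (2022) proved that the encoder is in general not optimal. Khrulkov et al. obtained machine precision even on that counterexample. They noted that a numerical counterexample seems hard to construct, and suggested that agreement becomes easier in high dimension. This leaves a basic question open: *how many samples does it take for the Monge gap to reveal that a map is not optimal?*

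Existing results bound the answer from a distance. Rates for empirical transport costs (Chizat et al., 2020; Manole and Niles-Weed, 2024) and stability bounds for empirical couplings (Manole et al., 2024) identify $n^{-2/d}$ as the scale of the statistical error in high dimension. Such estimates can show that a large population gap is eventually seen. They cannot show that the empirical gap is exactly zero, and we will see that the population gap does not determine even the order of the answer.

A second line of work concerns $N$-cyclic monotonicity, which requires optimality on *every* set of $N$ points. Chambolle and Hertrich (2026) use this notion to study minibatch reflow. A planar rotation by a small angle $\theta$ first fails it near $N=\pi/\theta$ (Asplund, 1970). Random points almost never form the required configuration, and for them the answer turns out to be of order $\theta^{-d}$. Kunisky and Niles-Weed (2022) determine when an assignment solver recovers a pairing perturbed by independent noise. Our perturbation is a smooth field, and short cycles never improve the pairing.

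The long cycles that do improve it are governed by paths that minimize a sum of squared step lengths. These are studied in Euclidean first-passage percolation (Howard and Newman, 1997, 2001) and, for nonuniform samples, under the name of Fermat distances (Hwang et al., 2016; Groisman et al., 2022). Our proof uses the concentration inequality of Howard and Newman. It also uses the quantitative local comparison with homogeneous Poisson processes of García Trillos et al. (2024), which we adapt to anisotropic costs and make uniform over the map.

### 1.1 Summary of Contributions

First, we describe the zero set of the empirical Monge gap. Up to a vanishing relative error, it consists of the maps with $\Lambda(T)\le n^{-1/d}$. Hence the random sample size at which a given map is exposed concentrates at $\Lambda(T)^{-d}$.

Second, we determine what a zero gap certifies about a learned map. Its population gap is at most an explicit constant times $n^{-2/d}$. There is no logarithmic factor, even for $d=2$, and the constant cannot be improved.

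Third, we make the dependence on dimension explicit and compute the threshold for diffusion encoders of nearly Gaussian data. This gives non-optimal encoders for which both the exact zero and the sample size at which it disappears are proved.

#### 1.1.1 Outline of Paper

Section 2 recalls Monge gaps and the percolation input. Section 3 states the results. Section 4 develops the geometric and probabilistic estimates, which Section 5 combines to locate the threshold. Section 6 treats diffusion encoders, and Section 7 discusses limitations. The appendices prove the local approximation lemma and the dimension bounds.

## 2 Background

Table 1 collects the notation. Balls $B(x,s)$ are closed.

| Notation | Definition |
|---|---|
| $\mathcal X_n$ | the first $n$ points of an i.i.d. sequence with density $\rho$ on $\mathbb R^d$ |
| $\omega_d$ | volume of the unit ball |
| $S_T$ | symmetric part $(DT+DT^\top)/2$ of the Jacobian |
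| $\mathcal M,\ \mathcal M_n$ | population and empirical Monge gaps |
| $H_T,\ \mathcal L_T$ | discrete cost and continuum length of a path |
| $\Lambda(T)$ | largest circulation of $T$ per unit of $\mathcal L_T$ |
| $\mu$ | time constant in Proposition 2.2 |

*Table 1: Notation.*

### 2.1 Monge Gaps and Cycles

**Definition 2.1.** The *Monge gap* of $T$ is
$$\mathcal M(T)=\int|x-T(x)|^2\rho(x)\,dx-W_2^2(\rho,T_\#\rho).$$
The *empirical Monge gap* $\mathcal M_n(T)$ is the same quantity for the empirical measure of $\mathcal X_n$. The *detection time* is $\tau(T)=\inf\{n:\mathcal M_n(T)>0\}$.

Expanding the squares gives
$$\mathcal M_n(T)=\frac2n\max_\sigma\sum_i\langle T(X_i),X_{\sigma(i)}-X_i\rangle,\qquad \mathcal M(T)=2\sup\mathbb E\langle T(X),Y-X\rangle. \tag{1}$$
Here $\sigma$ ranges over permutations, and the supremum is over couplings of $X,Y\sim\rho$.

A *path* $\gamma=(x_0,\dots,x_k)$ is identified with its polygonal curve. Its steps are $\Delta_i=x_{i+1}-x_i$, its Euclidean length is $|\gamma|$, and $\int_\gamma V$ is the line integral of a vector field $V$. A path is a *loop* if $x_k=x_0$ and $|\gamma|>0$. A loop is a *cycle* if $x_0,\dots,x_{k-1}$ are distinct.

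For $T\in C^1$ on a convex set, integration by parts along each edge gives
$$\sum_i\langle T(x_i),\Delta_i\rangle=\int_\gamma T-H_T(\gamma),\qquad H_T(\gamma):=\sum_i\int_0^1(1-t)\,\Delta_i^\top S_T(x_i+t\Delta_i)\Delta_i\,dt. \tag{2}$$
Call a loop *improving* if $\int_\gamma T>H_T(\gamma)$. Permutations and loops both decompose into cycles. Thus $\mathcal M_n(T)>0$ if and only if $\mathcal X_n$ contains an improving loop, or equivalently an improving cycle. In particular, the gap stays positive for all $n\ge\tau(T)$.

### 2.2 Euclidean First-Passage Percolation

Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d$, $d\ge2$. Let $Q(z)$ be the minimum of $\sum_i|\Delta_i|^2$ over paths from $0$ to $z$ whose intermediate vertices lie in $\Pi$.

**Proposition 2.2** (Howard and Newman, 1997; 2001, Theorem 2.2). *There is $\mu=\mu_d\in(0,\infty)$ such that, almost surely, $Q(z)/|z|\to\mu$ as $|z|\to\infty$. Moreover, for $|z|\ge1$ and constants depending on $d$,*
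$$\mathbb P\big(\big|Q(z)-\mu|z|\big|>C|z|^{13/24}\big)\le C\exp(-c|z|^{1/24}).$$

Howard and Newman start and end their paths at the points of $\Pi$ nearest to $0$ and $z$. Appendix A checks that this convention makes no difference.

## 3 Set-up and Main Results

### 3.1 Notation and Assumptions

Fix $d\ge2$ and $\beta\ge2$.

**Assumption 3.1.** The set $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior. The density $\rho$ vanishes outside $\Omega$. On $\Omega$ it is $\beta$-Lipschitz and satisfies $\beta^{-1}\le\rho\le\beta$.

Let $\mathcal T$ be the class of $C^1$ maps $T:\Omega\to\mathbb R^d$ such that $DT$ is $\beta$-Lipschitz in operator norm and $\beta^{-1}I\preceq S_T\preceq\beta I$. For $T\in\mathcal T$, define
$$m_T(x)=\frac\mu2\left(\frac{\sqrt{\det S_T(x)}}{\rho(x)}\right)^{1/d},\qquad \mathcal L_T(\gamma)=\int m_T(\gamma)\sqrt{\dot\gamma^\top S_T(\gamma)\,\dot\gamma}\;dt, \tag{3}$$
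and
$$\Lambda(T)=\sup_{\text{loops }\gamma\subset\Omega}\frac{\int_\gamma T}{\mathcal L_T(\gamma)}.$$
We have $\Lambda(T)=0$ exactly when $T$ is a gradient, that is, when $T$ is optimal.

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d,\beta,\Omega$. *With high probability* means with probability at least $1-C\exp(-cn^{1/(72d)})$. We may therefore assume in all proofs that $n$ is large. Set
$$h=n^{-1/d},\qquad \eta=h^{1/7}.$$

### 3.2 Statements of Main Results

**Theorem 3.2 (Zero Set of the Empirical Gap).** *Under Assumption 3.1, with high probability the following hold simultaneously for all $T\in\mathcal T$.*

*(a) If $\Lambda(T)\le(1-\eta)n^{-1/d}$, then $\mathcal M_n(T)=0$.*

*(b) If $\Lambda(T)\ge(1+\eta)n^{-1/d}$, then $\mathcal M_n(T)>0$.*

**Corollary 3.3 (Detection Time).** *Under Assumption 3.1, let $T\in\mathcal T$ be non-optimal and put $N=\Lambda(T)^{-d}$. Then*
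$$\mathbb P\left(\left|\frac{\tau(T)}N-1\right|>CN^{-1/(7d)}\right)\le C\exp\big(-cN^{1/(72d)}\big).$$

*Proof.* We may assume $N$ is large. Apply part (a) with $n=\lfloor(1-2dN^{-1/(7d)})N\rfloor$ and part (b) with $n=\lceil(1+2dN^{-1/(7d)})N\rceil$. ∎

Since Theorem 3.2 is uniform in $T$, the map may depend on the sample. This gives a generalization bound.

**Theorem 3.4 (Population Gap of an Interpolating Map).** *Under Assumption 3.1, with high probability every $T\in\mathcal T$ with $\mathcal M_n(T)=0$ satisfies*
$$\mathcal M(T)\le(1+C\eta)\,\frac{\mu^2}4\,n^{-2/d}\int_\Omega\rho^{1-2/d}(\det S_T)^{1/d}\,dx. \tag{4}$$
*For the uniform density on the unit ball, $\mu^2/4$ cannot be replaced by a smaller number.*

The next result has no unspecified constants and does not need Assumption 3.1.

**Theorem 3.5 (Dependence on Dimension).**

*(a) Let $\rho$ be a bounded density on $\mathbb R^d$. Let $T=\nabla u+w$, where $u$ is differentiable and $a$-strongly convex, $|w|\le\varepsilon$, and $w$ is $\ell$-Lipschitz with $0<\ell\le a$. If*
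$$q:=n\|\rho\|_\infty\left(\frac{2\pi e\,\varepsilon^2}{a^2d}\right)^{d/2}<1,\qquad\text{then}\qquad \mathbb P\big(\mathcal M_n(T)>0\big)\le\frac{ne^{d/2}q^{\lfloor a/\ell\rfloor}}{1-q}.$$

*(b) For $d\ge3$,*
$$\left(\frac d{2\pi e}\right)^{d/2}\le\left(\frac{\mu_d}2\right)^d\le128\sqrt d\left(\frac d{2\pi e}\right)^{d/2}.$$

*Proof.* See Appendix B. ∎

Part (b) makes the threshold $\Lambda(T)^{-d}$ explicit to within a factor $128\sqrt d$. To illustrate (a), let $\rho$ be standard Gaussian and $T=\mathrm{Id}+w$, where $|w|\le\sqrt d/10$ and $w$ is $\frac1{10}$-Lipschitz. For every $n\le4^d$, the empirical gap is exactly zero with probability at least $1-2\cdot9^{-d}$.

We turn to diffusion models. Let $\varphi$ be the standard Gaussian density. Let $f$ be smooth and bounded, with bounded derivatives of all orders and $\int f\varphi=0$. Let $p_t$ solve $\partial_tp_t=\nabla\cdot(xp_t)+\Delta p_t$ with $p_0=(1+\varepsilon f)\varphi$. The *encoder* $E_\varepsilon$ is the limit as $t\to\infty$ of the flow of $\dot x=-x-\nabla\log p_t(x)$. With $Z\sim\varphi$, put
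$$f_t(x)=\mathbb Ef\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z\big),\qquad v=\iint_{0<s<t}\nabla^2f_t\,\nabla f_s\,ds\,dt,$$
$$A_f=\sup_{\text{loops }\gamma}\frac{\int_\gamma v}{\frac\mu2\int_\gamma\varphi^{-1/d}\,|dx|}.$$

**Theorem 3.6 (Diffusion Encoders).** *Suppose $v$ is not a gradient. Then $0<A_f<\infty$ and, for samples from $p_0$,*
$$\varepsilon^{2d}\,\tau(E_\varepsilon)\longrightarrow A_f^{-d}\quad\text{in probability as }\varepsilon\to0.$$
*The hypothesis holds for $f(x)=\cos x_1+\cos(x_1+x_2)-e^{-1/2}-e^{-1}$.*

## 4 Circulation and Path Costs

To accommodate Gaussian tails, Sections 4, 5.1 and 5.2 use a slightly wider setting. The set $\Omega$ is either a compact convex body or $\mathbb R^d$. In (3) we replace $\rho$ by a $\beta$-Lipschitz weight $g:\Omega\to[\beta^{-1},\beta]$, and we write $\mathcal L$ and $\Lambda_g(T)$ for the resulting length and ratio. The sampling density need only satisfy one of two conditions:

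- **(U)** $\rho$ vanishes outside $\Omega$, and $\rho\le g$ on $\Omega$.
- **(L)** $\Omega$ is compact, and $\rho\ge g$ on $\Omega$.

Assumption 3.1 gives both, with $g=\rho$. For all $T\in\mathcal T$ and all paths in $\Omega$,
$$c|\gamma|\le\mathcal L(\gamma)\le C|\gamma|,\qquad H_T(\gamma)\ge\frac1{2\beta}\sum_i|\Delta_i|^2. \tag{5}$$
The norms defining $\mathcal L$ at two points $x,y$ agree up to a factor $1+C|x-y|$.

We work at an intermediate length $r$ with relative error $\delta$:
$$r=h^{2/3},\qquad\delta=h^{11/72},\qquad\text{so that}\qquad r\le\sqrt h\le r/\sqrt h\le\delta=o(\eta). \tag{6}$$

### 4.1 Stability of Circulation

Near the threshold the curl of $T$ is small, so deforming a loop at scale $r$ barely changes its circulation.

**Lemma 4.1.** *Suppose $V:\Omega\to\mathbb R^d$ has a $\beta$-Lipschitz Jacobian and $\int_\gamma V\le2h\mathcal L(\gamma)$ for every loop. Then the following hold with $\kappa=C\sqrt h$.*

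*(a) For each path $\gamma=(x_0,\dots,x_k)$,*
$$\Big|\int_\gamma V-\int_{[x_0,x_k]}V\Big|\le\kappa\,|\gamma|\max_{i<k}|x_i-x_0|.$$
*In particular, $|\int_\gamma V|\le\kappa|\gamma|^2$ for loops.*

*(b) If corresponding vertices of two loops $\gamma,\gamma'$ are within distance $s$, then*
$$\Big|\int_\gamma V-\int_{\gamma'}V\Big|\le\kappa s(|\gamma|+|\gamma'|).$$

*Proof.* Let $W=DV-DV^\top$. Fix $x\in\Omega$ and orthonormal vectors $e,e'$. By convexity, $\Omega\cap B(x,\sqrt h)$ contains a square of side $t=c\sqrt h$ with edges parallel to $e$ and $e'$. Applying Stokes' theorem to both orientations of the square gives
$$t^2\big(|\langle W(x)e,e'\rangle|-2\beta\sqrt h\big)\le Cht.$$
Hence $\|W\|\le\kappa$ on $\Omega$, and the circulation around any triangle is at most $\kappa$ times its area.

For (a), sum over the triangles $(x_0,x_i,x_{i+1})$. For (b), sum over the triangles $(x_i,x_{i+1},x'_{i+1})$ and $(x_i,x'_{i+1},x'_i)$. ∎

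By (6), we have $\kappa r\le C\delta h$.

### 4.2 Discrete-to-Continuum Approximation of Path Costs

We need two probabilistic estimates. The first is a first-moment count of cycles, a standard device for planted matchings (see Kunisky and Niles-Weed, 2022).

**Lemma 4.2.** *Let $G:\mathbb R^d\to\mathbb R^d$ be measurable, let $b>0$, and put $q=n\|\rho\|_\infty(2\pi eb^2/d)^{d/2}$. The probability that $\mathcal X_n$ contains a cycle with $k$ vertices and $\sum_i|x_{i+1}-G(x_i)|^2\le kb^2$ is at most $ne^{d/2}q^{k-1}$.*

*Proof.* Put $\theta=d/(2b^2)$. For a given ordered $k$-tuple, the indicator of the event is at most
$$\exp\Big(\theta kb^2-\theta\sum_{i=0}^{k-2}|x_{i+1}-G(x_i)|^2\Big).$$
Integrating out $x_{k-1},\dots,x_1$ in turn bounds its expectation by $e^{kd/2}\big(\|\rho\|_\infty(\pi/\theta)^{d/2}\big)^{k-1}$. There are at most $n^k$ tuples. ∎

The second estimate says that, at scale $r$, the cheapest path through the sample costs about $h\mathcal L$.

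**Lemma 4.3 (Local Approximation, Uniformly in the Map).**

*(a) Under (U), with high probability, for every $T\in\mathcal T$ and every path $\Gamma$ from $x$ to $y$ in $\mathcal X_n\cap B(x,2r)$ with $|x-y|\ge r$,*
$$H_T(\Gamma)\ge(1-C\delta)\,h\,\mathcal L([x,y]).$$

*(b) Under (L), there is a constant $K$ such that, with high probability, some $\mathcal Y\subset\mathcal X_n$ has two properties. It meets every ball of radius $\delta r$ contained in $\Omega$. Moreover, for every $T\in\mathcal T$ and all $x,y\in\mathcal Y$ with $r/2\le|x-y|\le2r$ and $B(x,Kr)\subset\Omega$, there is a path $\Gamma$ in $\mathcal Y$ from $x$ to $y$ with*
$$|\Gamma|\le Kr,\qquad H_T(\Gamma)\le(1+C\delta)\,h\,\mathcal L([x,y]).$$

*Proof.* See Appendix A. ∎

## 5 The Zero Set of the Empirical Monge Gap

Theorem 3.2 is the case $g=\rho$ of the next two propositions. Below the threshold, we coarsen an improving cycle to a loop that contradicts the definition of $\Lambda_g$. Above it, we trace an almost extremal loop through the sample.

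### 5.1 Below the Threshold

**Proposition 5.1.** *Under (U), with high probability, no $T\in\mathcal T$ with $\Lambda_g(T)\le(1-\eta)h$ has an improving cycle in $\mathcal X_n$.*

*Proof.* Apply Lemma 4.2 with $G=\mathrm{Id}$ and $b=ch$, where $c$ is small enough that $q\le1/2$. Summing over $k$ shows that, with high probability,
$$\sum_i|\Delta_i|^2>kb^2\quad\text{for every cycle in }\mathcal X_n\text{ with }k\ge h^{-1/3}\text{ vertices}. \tag{7}$$
Work on this event and the event of Lemma 4.3(a). Neither depends on $T$.

Suppose $\Lambda_g(T)\le(1-\eta)h$ and $\Gamma$ is an improving cycle with $k$ vertices. Write $H=H_T(\Gamma)$. Lemma 4.1 applies with $V=T$.

*Step 1: the cycle is long.* By Lemma 4.1(a), the Cauchy–Schwarz inequality and (5),
$$H<\int_\Gamma T\le\kappa|\Gamma|^2\le2\beta\kappa kH.$$
Thus $k\ge ch^{-1/2}$, and (7) applies. It gives
$$|\Gamma|\le\Big(k\sum_i|\Delta_i|^2\Big)^{1/2}\le b^{-1}\sum_i|\Delta_i|^2\le CH/h. \tag{8}$$
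Combining (8) with $H<\kappa|\Gamma|^2$ yields $|\Gamma|\ge c\sqrt h$, and then $H\ge ch^{3/2}$. Therefore, by (6) and (8),
$$hr\le C\delta H,\qquad\kappa r|\Gamma|\le C\delta H. \tag{9}$$

*Step 2: coarsening.* Cut $\Gamma$ into consecutive pieces. Each piece ends at the first vertex whose distance from the start of that piece is at least $r$. The last piece may end earlier, when the cycle closes. Let $\gamma$ be the closed polygon formed by the chords of the pieces.

Consider a piece from $x$ to $y$.

- If $r\le|x-y|\le2r$, its cost is at least $(1-C\delta)h\mathcal L([x,y])$ by Lemma 4.3(a).
- If $|x-y|>2r$, its last step has length at least $|x-y|/2$. By (5), its cost is at least $cr|x-y|\ge h\mathcal L([x,y])$.
- If $|x-y|<r$, it is the last piece, and $h\mathcal L([x,y])\le Chr$.

Summing and using (9), we get $h\mathcal L(\gamma)\le(1+C\delta)H$.

*Step 3: contradiction.* Apply Lemma 4.1(a) to each piece. Together with (9), this gives
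$$\int_\Gamma T\le\int_\gamma T+\kappa r|\Gamma|\le(1-\eta)h\mathcal L(\gamma)+C\delta H\le(1-\eta+C\delta)H<H.$$
So $\Gamma$ is not improving. ∎

### 5.2 Above the Threshold

**Proposition 5.2.** *Under (L), with high probability, every $T\in\mathcal T$ with $\Lambda_g(T)\ge(1+\eta)h$ has an improving loop in $\mathcal X_n\cap\Omega$.*

*Proof.* Work on the event of Lemma 4.3(b). Since $\Omega$ is compact, $\Lambda_g(T)$ is finite. Put $V=tT$ with $t=(1+\eta)h/\Lambda_g(T)\le1$, and keep $\mathcal L$ and $H_T$ unchanged. Then Lemma 4.1 applies to $V$, and some loop $\gamma_0$ satisfies
$$\int_{\gamma_0}V\ge(1+\eta/2)\,hL,\qquad L:=\mathcal L(\gamma_0).$$
Lemma 4.1(a) and (5) give $L\ge c\sqrt h$, so $r\le C\delta L$. We modify the loop four times.

1. Shrink $\gamma_0$ toward a fixed interior point of $\Omega$ by a factor $1-Cr$. For suitable $C$, the resulting loop $\gamma_1$ is at distance at least $(K+2)r$ from $\partial\Omega$. Each vertex moves by $O(r)$, and $\mathcal L(\gamma_1)\le(1+Cr)L$.

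2. Mark points $z_0,\dots,z_J$ along $\gamma_1$, where $z_{j+1}$ is the first point after $z_j$ at distance $r$ from it. Stop when the remaining arc to $z_0$ stays in $B(z_J,r)$. Add a point $z_{J+1}$ at distance $r$ from both $z_J$ and $z_0$. These points form a loop $\gamma_2$ with $J+2\le CL/r$ edges, all of length $r$. Each chord $[z_j,z_{j+1}]$ with $j<J$ has $\mathcal L$-length at most $1+Cr$ times that of its arc. Hence
$$\mathcal L(\gamma_2)\le(1+Cr)L+Cr\le(1+C\delta)L.$$

3. Move each $z_j$ to a point of $\mathcal Y$ within distance $\delta r$. The resulting loop $\gamma_3$ satisfies $\mathcal L(\gamma_3)\le(1+C\delta)L$.

4. Replace each edge of $\gamma_3$ by the path from Lemma 4.3(b). This gives a loop $\Gamma$ in $\mathcal X_n\cap\Omega$ with $H_T(\Gamma)\le(1+C\delta)hL$.

Each modification changes the circulation of $V$ by at most $C\kappa rL\le C\delta hL$. For the first and third, this follows from Lemma 4.1(b). For the second, apply Lemma 4.1(a) to each arc and to the path $(z_J,z_{J+1},z_0)$. For the fourth, Lemma 4.1(a) gives an error of at most $\kappa K^2r^2$ on each of the $J+2$ edges. Thus
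$$\int_\Gamma V\ge(1+\eta/2-C\delta)hL>H_T(\Gamma).$$
Since $\int_\Gamma T=t^{-1}\int_\Gamma V$ and $t\le1$, the loop $\Gamma$ is improving. ∎

### 5.3 From the Empirical Gap to the Population Gap

*Proof of Theorem 3.4.* On the event of Theorem 3.2, $\mathcal M_n(T)=0$ implies $\Lambda:=\Lambda(T)\le(1+\eta)h$. We build a potential from paths, as in Rockafellar (1966) and Mañé (1997). Fix $x_*\in\Omega$ and set
$$u(y)=\sup\Big\{\int_\gamma T-\Lambda\mathcal L_T(\gamma):\ \gamma\text{ is a path in }\Omega\text{ from }x_*\text{ to }y\Big\}.$$
Closing each path with the segment $[y,x_*]$ shows that $u$ is finite. Appending the segment $[x,y]$ to paths ending at $x$ shows that
$$\int_{[x,y]}T\le u(y)-u(x)+\Lambda\mathcal L_T([x,y]).$$
In particular, $u$ is Lipschitz. By (2),
$$\langle T(x),y-x\rangle\le u(y)-u(x)+\big[\Lambda\mathcal L_T([x,y])-H_T([x,y])\big].$$

By (5), the bracket is negative unless $|x-y|\le C\Lambda$. In that case, with $s=|S_T(x)^{1/2}(y-x)|$, it is at most
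$$(1+C\Lambda)\Lambda m_T(x)s-(1-C\Lambda)\frac{s^2}2\le(1+C'\Lambda)\frac{\Lambda^2m_T(x)^2}2.$$
The terms involving $u$ cancel under any coupling in (1). Hence $\mathcal M(T)\le(1+C\Lambda)\Lambda^2\int m_T^2\rho$, which implies (4).

For sharpness, let $\rho$ be uniform on the unit ball and put $m_0=\frac\mu2\omega_d^{1/d}$. Fix $\zeta\in(0,1)$ and set $\varepsilon=(1-\zeta)m_0h$. Let $T_n$ rotate the coordinates $(x_1,x_2)$ through the angle $\varepsilon(x_1^2+x_2^2+\zeta)^{-1/2}$. Then
$$|T_n(x)-x|\le\varepsilon,\qquad\|T_n-\mathrm{Id}\|_{C^2}\le C_\zeta\varepsilon.$$
For large $n$, it follows that $T_n\in\mathcal T$ and $\Lambda(T_n)\le(1+C_\zeta\varepsilon)\varepsilon/m_0\le(1-\eta)h$. So $\mathcal M_n(T_n)=0$ with high probability.

The map $T_n$ preserves $\rho$. Therefore
$$\mathcal M(T_n)=\int|T_n(x)-x|^2\rho\,dx=(1+o(1))(1-\zeta)^2m_0^2h^2\int\frac{x_1^2+x_2^2}{x_1^2+x_2^2+\zeta}\,\rho\,dx.$$
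The right side of (4) is $(1+o(1))m_0^2h^2$. Let $n\to\infty$ and then $\zeta\to0$. ∎

### 5.4 Extensions and Discussion

**Remark 5.3 (Localized defects).** The population gap does not determine the detection time. Let $w$ be a smooth, compactly supported field that is small in $C^2$ and is not a gradient. For an interior point $x_*$ and small $s$, put $T(x)=x+s^2w((x-x_*)/s)$. Rescaling a loop with nonzero circulation shows that $\Lambda(T)\asymp s^2$, so $\tau(T)\asymp s^{-2d}$. On the other hand, $\mathcal M(T)\le Cs^{4+d}$. Comparing $\mathcal M(T)$ with the statistical error $n^{-2/d}$ would predict a sample size larger by a factor of at least order $s^{-d^2/2}$.

**Remark 5.4 (Many batches).** By a union bound, Theorem 3.2(a) holds simultaneously on $\exp(c'n^{1/(72d)})$ fresh batches of size $n$, for a small constant $c'$. The unregularized gap then penalizes no map below the threshold on any of these batches. Thus polynomially many batches cannot substitute for a larger batch.

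## 6 Diffusion Encoders

*Proof of Theorem 3.6.* Constants in this proof may depend on $f$.

*Step 1: expansion of the encoder.* We have $p_t=(1+\varepsilon f_t)\varphi$ and $\|\nabla^jf_t\|_\infty\le e^{-jt}\|\nabla^jf\|_\infty$. The velocity of the flow is
$$b_t=-\nabla\log(1+\varepsilon f_t)=-\varepsilon\nabla f_t+\tfrac{\varepsilon^2}2\nabla(f_t^2)+O(\varepsilon^3e^{-t}).$$
The field $b_t$ and its first three derivatives are bounded by $C\varepsilon e^{-t}$. By Grönwall's inequality, the flow $\Phi_t$ converges and $\|E_\varepsilon-\mathrm{Id}\|_{C^2}\le C\varepsilon$. In particular, $S_{E_\varepsilon}=I+O(\varepsilon)$, and $E_\varepsilon\in\mathcal T$ for small $\varepsilon$.

Uniformly in $x$ and $t$, we have $\Phi_t(x)=x-\varepsilon\int_0^t\nabla f_s(x)\,ds+O(\varepsilon^2)$. Substituting this into $b_t$ gives
$$b_t\circ\Phi_t=-\varepsilon\nabla f_t+\tfrac{\varepsilon^2}2\nabla(f_t^2)+\varepsilon^2\nabla^2f_t\int_0^t\nabla f_s\,ds+O(\varepsilon^3e^{-t}).$$
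Gradients have no circulation. Integrating in $t$ therefore shows that, for every loop,
$$\int_\gamma E_\varepsilon=\varepsilon^2\int_\gamma v+O(\varepsilon^3|\gamma|). \tag{10}$$
The field $v$ is bounded, so $A:=A_f$ is finite. It is positive because $v$ is not a gradient.

*Step 2: the tails do not matter.* Let $g_R$ equal $\varphi$ on $B(0,R)$ and equal the boundary value of $\varphi$ outside this ball. Define
$$J(\gamma)=\int_\gamma v-\frac{A\mu}2\int_\gamma g_R^{-1/d}\,|dx|.$$
We claim that $J\le0$ on all loops once $R$ is large. For loops in $B(0,R)$, this is the definition of $A$.

Choose $R_0$ such that $\frac{A\mu}2\varphi^{-1/d}\ge\|v\|_\infty+1$ for $|x|\ge R_0$, and let $R\ge R_0$. A path in $\{|x|\ge R_0\}$ then has $J(\gamma)\le-|\gamma|$, which settles the loops that avoid $B(0,R_0)$.

Every chord of $B(0,R_0)$ has $J\ge-C_1$, with $C_1$ independent of $R$. If $R\ge R_0+C_1$, every excursion from $B(0,R_0)$ that leaves $B(0,R)$ has $J\le-C_1$. Replacing these excursions by their chords does not decrease $J$, and it produces a closed path in $B(0,R)$. This proves the claim.

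*Step 3: the threshold.* Fix $\zeta\in(0,1)$. Enlarge $R$ so that $B(0,R)$ contains a loop whose ratio in the definition of $A$ is at least $(1-\zeta)^{1/d}A$. For small $\varepsilon$, condition (U) holds on $\mathbb R^d$ with $g^+=(1+\zeta)g_R$, and condition (L) holds on $B(0,R)$ with $g^-=(1-\zeta)\varphi$. The constant $\beta$ can be chosen independently of $\varepsilon$. By (10) and Step 2,
$$\Lambda_{g^+}(E_\varepsilon)\le\varepsilon^2\big((1+\zeta)^{1/d}A+O(\varepsilon)\big),\qquad\Lambda_{g^-}(E_\varepsilon)\ge\varepsilon^2\big((1-\zeta)^{2/d}A-O(\varepsilon)\big).$$
Propositions 5.1 and 5.2 now give, with probability tending to one,
$$\big\lfloor(1+\zeta)^{-2}A^{-d}\varepsilon^{-2d}\big\rfloor<\tau(E_\varepsilon)\le\big\lceil(1-\zeta)^{-3}A^{-d}\varepsilon^{-2d}\big\rceil.$$
Since $\zeta$ is arbitrary, the limit follows.

*Step 4: the example.* The third-derivative term in $Dv$ is symmetric, so
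$$Dv-Dv^\top=\iint_{0<s<t}[\nabla^2f_t,\nabla^2f_s]\,ds\,dt.$$
Noncommuting Hessians are also the obstruction used by Lavenant and Santambrogio (2022).

Let $P_1=e_1e_1^\top$ and $P_2=(e_1+e_2)(e_1+e_2)^\top$. For the stated $f$,
$$\nabla^2f_t(0)=-a_1(t)P_1-a_2(t)P_2,\qquad a_j(t)=\exp\big(-2t-j(1-e^{-2t})/2\big).$$
Hence
$$(Dv-Dv^\top)(0)=[P_1,P_2]\iint_{0<s<t}\big(a_1(t)a_2(s)-a_2(t)a_1(s)\big)\,ds\,dt.$$
The commutator equals $e_1e_2^\top-e_2e_1^\top\neq0$. The integrand is positive because $a_1/a_2$ is strictly increasing. So $v$ is not a gradient. ∎

## 7 Conclusions and Future Work

A sample exposes a non-optimal map when the circulation around some loop exceeds the cost of following that loop through the sample points. This balance gives the detection threshold with its constant and a sharp guarantee for maps with zero empirical gap. It also shows how a non-optimal diffusion encoder can pass the numerical test exactly on large samples.

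Several questions remain. Theorem 3.6 is perturbative, so it does not compute the threshold for the particular densities tested by Khrulkov et al. We have treated the unregularized gap, and it would be useful to know how much entropic regularization removes the flat region. We have not determined the size of the gap just above the threshold, and the exponent $1/(7d)$ in the width of the transition is probably not optimal.

## Appendix A. Local Approximation

We first record two facts about the unit Poisson process $\Pi$.

**Length of minimizing paths.** Choose $\theta=\theta(d)$ such that $\int e^{|y|-\theta|y|^2}dy\le1/2$. By the Mecke formula, the sum of $\exp(|\Gamma|-\theta\sum_i|\Delta_i|^2)$ over all nontrivial self-avoiding paths from $0$ through $\Pi$ has expectation at most $1$. In particular, only finitely many such paths have cost below a given bound, so minimizers exist.

By Markov's inequality, with probability at least $1-e^{-|z|}$ all these paths satisfy $|\Gamma|\le\theta\sum_i|\Delta_i|^2+|z|$. Apply this to a minimizer for $Q(z)$ without its last edge, which has length at most $\sqrt{Q(z)}$. For $|z|\ge1$, it follows that with the same probability
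$$Q(z)\le2\mu|z|\quad\Longrightarrow\quad\text{a minimizing path has length at most }K_0|z|, \tag{11}$$
where $K_0$ depends only on $d$.

**Endpoint convention.** Each edge of a minimizing path is a diameter of a ball whose interior misses $\Pi$, since an interior point would lower the cost. Put $s=|z|^{1/8}$ and suppose that every open ball of radius $s$ centered in $B(0,2|z|)$ meets $\Pi$. Then the first and last edges have length at most $2s$. The values of $Q(z)$ under the two endpoint conventions therefore differ by at most $Cs^2$.

This event fails with probability at most $C\exp(-c|z|^{1/4})$. By a covering argument and the Borel–Cantelli lemma, it holds almost surely for all large $|z|$. So Proposition 2.2 holds under either convention.

*Proof of Lemma 4.3.* We use the Poissonization and local comparison scheme of García Trillos et al. (2024). Let $N^\pm$ be Poisson variables with means $(1\pm\sqrt h)n$, independent of the sample. The sets $\mathcal P^\pm=\{X_1,\dots,X_{N^\pm}\}$ are Poisson processes with intensities $(1\pm\sqrt h)n\rho$. With probability at least $1-2e^{-cnh}$,
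$$\mathcal P^-\subset\mathcal X_n\subset\mathcal P^+.$$

Let $\mathcal S$ be an $h$-net of the symmetric matrices $\Sigma$ with $\beta^{-1}I\preceq\Sigma\preceq\beta I$. Its size is polynomial in $n$. Write $H_\Sigma(\Gamma)=\frac12\sum_i\Delta_i^\top\Sigma\Delta_i$.

*The homogeneous estimate.* Fix $\Sigma\in\mathcal S$, points $x,y$ with $r/2\le|x-y|\le2r$, and a homogeneous Poisson process of intensity $\lambda\asymp n$. The map
$$\xi\mapsto\big(\lambda/\sqrt{\det\Sigma}\big)^{1/d}\,\Sigma^{1/2}(\xi-x)$$
sends this process to one of unit intensity. It sends $y$ to a point $z$ with $|z|\asymp h^{-1/3}$, so $|z|^{-11/24}\asymp\delta$. By Proposition 2.2, except with probability $C\exp(-ch^{-1/72})$,
$$\min_{\Gamma:x\to y}H_\Sigma(\Gamma)=(1\pm C\delta)\,\frac\mu2\left(\frac{\sqrt{\det\Sigma}}\lambda\right)^{1/d}\big|\Sigma^{1/2}(y-x)\big|. \tag{12}$$
The condition number of $\Sigma^{1/2}$ is at most $\beta$. By (11), with the same probability bound, a minimizer has length at most $Kr$, where $K=2\beta K_0$.

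*Comparison under (U).* On $B(x,2r)$, the intensity of $\mathcal P^+$ is at most $\lambda=(1+C\sqrt h)ng(x)$. By superposition, $\mathcal P^+\cap B(x,2r)$ is contained in a homogeneous process of this intensity. The lower bound in (12) therefore holds for every path from $x$ to $y$ through $\mathcal P^+\cap B(x,2r)$.

*Comparison under (L).* If $B(x,Kr)\subset\Omega$, the intensity of $\mathcal P^-$ on this ball is at least $\lambda=(1-C\sqrt h)ng(x)$. Thin $\mathcal P^-$ to intensity $\lambda$ on the ball, and extend it independently outside. The minimizer in (12) has length at most $Kr$, so it stays in the ball and its intermediate vertices belong to $\mathcal P^-$.

*All pairs and all maps.* By the Mecke formula, the expected number of triples $(x,y,\Sigma)$ with $x,y\in\mathcal P^\pm$ for which the relevant comparison fails is at most
$$Cn^2|\mathcal S|\exp(-ch^{-1/72}).$$
So with high probability none fails. This event does not involve $T$.

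Given $T\in\mathcal T$ and $x$, choose $\Sigma\in\mathcal S$ within $h$ of $S_T(x)$. At points of $\Omega$ within $O(r)$ of $x$, we have $S_T=(1\pm Cr)\Sigma$ as quadratic forms and $g=(1\pm Cr)g(x)$. Thus $H_T=(1\pm Cr)H_\Sigma$ on the paths in question, and the right side of (12) is $(1\pm C\delta)h\mathcal L([x,y])$. This proves (a), and it proves the path statement in (b) with $\mathcal Y=\mathcal P^-$.

Finally, every ball of radius $\delta r$ in $\Omega$ contains a cube from a fixed grid of side $c\delta r$. Polynomially many such cubes lie in $\Omega$. Each misses $\mathcal P^-$ with probability at most $\exp(-cn(\delta r)^d)=\exp(-ch^{-13d/72})$. A union bound completes the proof. ∎

## Appendix B. Dependence on Dimension: Proof of Theorem 3.5

*(a)* Strong convexity gives
$$\langle\nabla u(x_i),\Delta_i\rangle\le u(x_{i+1})-u(x_i)-\frac a2|\Delta_i|^2.$$
So if $\mathcal M_n(T)>0$, then by (1) some cycle $\Gamma$ in $\mathcal X_n$, with $k$ vertices, satisfies
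$$\frac a2\sum_i|\Delta_i|^2<\sum_i\langle w(x_i),\Delta_i\rangle. \tag{13}$$
Since $\sum_i\Delta_i=0$, we may replace $w(x_i)$ by $w(x_i)-w(x_0)$ on the right. Also $|x_i-x_0|\le|\Gamma|/2$. The right side is therefore at most $\frac\ell2|\Gamma|^2\le\frac{\ell k}2\sum_i|\Delta_i|^2$, which forces $k>a/\ell$.

Completing the square in (13) gives
$$\sum_i|x_{i+1}-x_i-w(x_i)/a|^2<k\varepsilon^2/a^2.$$
Apply Lemma 4.2 with $G=\mathrm{Id}+w/a$ and $b=\varepsilon/a$, and sum over $k\ge\lfloor a/\ell\rfloor+1$.

*(b), lower bound.* Put $\theta=\pi e$ and take $0<s<\sqrt{2\pi ed}$. Then
$$\int e^{s\langle e_1,y\rangle-\theta|y|^2}dy=\exp\Big(-\frac d2+\frac{s^2}{4\pi e}\Big)<1.$$
By the Mecke formula, the sum of $\exp(s\langle e_1,x_k\rangle-\theta\sum_i|\Delta_i|^2)$ over self-avoiding paths from $0$ through $\Pi$ is almost surely finite. Hence $\theta Q(z)-s\langle e_1,z\rangle$ is bounded below on $\Pi$. Let $z\to\infty$ in $\Pi$ with $z/|z|\to e_1$. Proposition 2.2 gives $\mu\ge s/\theta$, and so $\mu/2\ge\sqrt{d/(2\pi e)}$.

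*(b), upper bound.* Put $b=\omega_d^{-1/d}$ and $z_0=0$. Let $z_{j+1}$ be the point of $\Pi$ nearest to $z_j+be_1$ within the slab
$$\{y:|\langle y-z_j,e_1\rangle-b|<b/3\}.$$
Each slab lies beyond all earlier slabs and is determined by the points in them. The increments are therefore i.i.d., of the form $be_1+\xi$ with $\xi$ symmetric.

For $t\ge1$, the slab contains at least a fraction $1/(3t)$ of the ball of radius $tb$ about $z_j+be_1$. Thus $\mathbb P(|\xi|>tb)\le\exp(-t^{d-1}/3)$. So $|\xi|/b$ is stochastically dominated by $(1+3U)^{1/(d-1)}$, where $U$ is exponential with mean one. For $d\ge3$, Jensen's inequality gives $\mathbb E|\xi|^2\le16^{1/(d-1)}b^2$.

By the law of large numbers, $|z_j|/j\to b$ and $\limsup_jQ(z_j)/j\le b^2+\mathbb E|\xi|^2$. Proposition 2.2 then gives $\mu\le2\cdot16^{1/(d-1)}b$, and hence $(\mu/2)^d\le64/\omega_d$. Finally, Stirling's formula gives $1/\omega_d\le2\sqrt d\,\big(d/(2\pi e)\big)^{d/2}$. ∎
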